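# Apprenticeship Learning Using a Dimension Count

Claude

*Autonomous unpublished manuscript*

## Abstract

In apprenticeship learning, an agent tries to match or beat an expert without knowing the reward function by which both are judged. Syed, Bowling & Schapire (2008) proved that a single linear program suffices for this task. The substance of their theorem is that every solution of the Bellman flow constraints is the occupancy measure of the policy obtained by normalizing it. Earlier proofs of this fact use diagonal dominance, a matrix power series, a contraction inequality, or Bellman's equation for the value function. We show that it follows from its easy converse by counting dimensions. The converse solves a square linear system for every initial distribution, so that system cannot have two solutions. The resulting proof is self-contained, gives the original guarantee with the original constant, and makes only one calculation involving the transition probabilities.

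## 1. Introduction

An apprentice in a Markov decision process (MDP) observes an expert and must then choose a policy of its own. It does not know the true reward, only a list of functions of which that reward is a combination. Abbeel & Ng (2004) posed this problem and showed how to do nearly as well as the expert. Syed & Schapire (2008) considered convex combinations, and asked the apprentice to exceed the expert by the largest margin that can be guaranteed for all weights at once.

Syed, Bowling & Schapire (2008) attained this margin, up to estimation error, with a stationary policy read off from one linear program. Their method is called LPAL, and its guarantee (their Theorem 5) is the subject of this paper. It rests on a classical correspondence (their Theorem 2), which has two directions. The easy direction says that a policy's discounted visit counts obey certain flow constraints. The harder direction says that every solution of those constraints is the vector of visit counts of the policy extracted from it.

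Our contribution is to deduce the harder direction from the easy one with no further calculation. Once the policy is fixed, the flow constraints have one equation and one unknown per state, and the initial distribution appears only as the right-hand side. Running the policy produces a solution for any initial distribution. The system is therefore onto, and since it is square, it is one-to-one. The argument covers states that are never visited, and it also yields the conversion of mixed policies to stationary ones (their Theorem 3).

None of the statements below is new. The correspondence appears in Puterman (1994, Theorem 6.9.1) and Altman (1999), and Laroche, Tachet des Combes & Buckman (2022) treat the conversion to stationary policies on general spaces. Our Lemma 1 is the standard calculation, and the passage from the correspondence to the LPAL guarantee follows Syed et al. (2008). Deducing uniqueness from existence is also an old device, familiar from Lagrange interpolation. We have not found it applied to this theorem, although so elementary an observation may be folklore. Section 6 compares our proof with the closest earlier ones.

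## 2. Preliminaries

We keep the notation of Syed et al. (2008). The state set $\mathcal S$ and the action set $\mathcal A$ are finite and nonempty, and $\gamma\in[0,1)$ is the discount factor. The state $s_0$ is drawn from a distribution $\alpha$, which may have zero entries. A *policy* is any rule for choosing the actions $a_t$, possibly using randomness and the past. Whatever the past, action $a$ in state $s'$ is followed by state $s$ with probability $\theta_{s'as}$. So under every policy,

$$\Pr(s_{t+1}=s)=\sum_{s',a}\Pr(s_t=s',\,a_t=a)\,\theta_{s'as}. \tag{1}$$

The *occupancy measure* of a policy $\pi$ is the vector

$$x^\pi_{sa}=\sum_{t\ge0}\gamma^t\Pr(s_t=s,\,a_t=a).$$

The apprentice knows $k$ basis rewards $R^1,\dots,R^k$, which are real functions on $\mathcal S\times\mathcal A$. The corresponding values of $\pi$ are

$$V^i(\pi)=E\Big[\sum_{t\ge0}\gamma^tR^i_{s_ta_t}\Big]=\sum_{s,a}R^i_{sa}x^\pi_{sa}, \tag{2}$$

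where the second equality regroups an absolutely convergent sum. The true reward is $\sum_i w^*_iR^i$ for an unknown probability vector $w^*$, so the true value is $V(\pi)=\sum_i w_i^*V^i(\pi)$.

### 2.1. The Goal

Let $\pi^E$ be the expert's policy. The best margin that can be guaranteed without knowing $w^*$ is

$$v^*=\sup_\pi\,\min_i\big[V^i(\pi)-V^i(\pi^E)\big].$$

We take the supremum over all policies, so our bound holds a fortiori if $v^*$ is defined using only stationary or mixed ones.

### 2.2. The Expert's Values

As in the original theorem, the demonstrations enter only through estimates $\widehat V^{i,E}$ that are assumed to be *$\epsilon$-good*:

$$\big|\widehat V^{i,E}-V^i(\pi^E)\big|\le\epsilon\qquad\text{for all } i. \tag{3}$$

### 2.3. Stationary and Mixed Policies

A *stationary* policy specifies an action distribution $(\pi_{sa})_{a\in\mathcal A}$ for every state $s$ and uses it on each visit. In particular, it can be run from any initial distribution. A *mixed* policy makes one initial draw among stationary policies $\pi^j$, with probabilities $\lambda^j$, and keeps the result forever.

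We say that a vector $x$ and a stationary policy $\pi$ *agree* if

$$x_{sa}=\pi_{sa}\sum_b x_{sb}\qquad\text{for all } s,a. \tag{4}$$

For $x\ge0$, this says that $\pi_{sa}=x_{sa}/\sum_bx_{sb}$ wherever the denominator is positive, and it leaves $\pi$ free at the other states. Thus every $x\ge 0$ agrees with some stationary policy. Every stationary $\pi$ agrees with $x^\pi$, because $\Pr(s_t=s,a_t=a)=\pi_{sa}\Pr(s_t=s)$ for each $t$.

## 3. Flow Constraints for MDPs

The *Bellman flow constraints* on $x\in\mathbb R^{\mathcal S\times\mathcal A}$ are

$$\sum_a x_{sa}=\alpha_s+\gamma\sum_{s',a}x_{s'a}\theta_{s'as}\qquad\text{for all } s, \tag{5}$$

$$x_{sa}\ge0\qquad\text{for all } s,a. \tag{6}$$

The next lemma is the one calculation about the dynamics that we need.

**Lemma 1.** *For every initial distribution $\alpha$ and every policy $\pi$, the occupancy measure $x^\pi$ satisfies* (5)–(6).

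*Proof.* Nonnegativity is clear. Splitting off time $0$ and applying (1) gives

$$\sum_a x^\pi_{sa}=\alpha_s+\gamma\sum_{t\ge0}\gamma^t\Pr(s_{t+1}=s)=\alpha_s+\gamma\sum_{s',a}x^\pi_{s'a}\theta_{s'as}. \qquad\square$$

## 4. Main Theoretical Tool

We now prove the correspondence. The only fact we borrow is that a linear map from $\mathbb R^n$ onto $\mathbb R^n$ is one-to-one (rank–nullity).

**Theorem 1** (Syed et al., 2008, Theorem 2). *Let $\pi$ be a stationary policy. Then $x=x^\pi$ if and only if $x$ agrees with $\pi$ and satisfies* (5)–(6).

*Proof.* By Section 2.3 and Lemma 1, $x^\pi$ has both properties. It remains to show that no other vector does.

A vector $x$ that agrees with $\pi$ is determined by its state totals $u_s=\sum_a x_{sa}$, since $x_{sa}=u_s\pi_{sa}$. In terms of these totals, (5) reads

$$u_s-\gamma\sum_{s',a}u_{s'}\pi_{s'a}\theta_{s'as}=\alpha_s\qquad\text{for all } s. \tag{7}$$

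The left side is a linear map from $\mathbb R^{\mathcal S}$ to $\mathbb R^{\mathcal S}$ that does not depend on $\alpha$. For *every* probability vector $\alpha$, the system (7) has a solution, namely the state totals of the occupancy measure of $\pi$ started from $\alpha$. Probability vectors span $\mathbb R^{\mathcal S}$, so the map is onto, and hence one-to-one. Thus (7) determines $u$, and $u$ determines $x$. $\square$

Since Lemma 1 applies to all policies, every policy has a stationary equivalent.

**Corollary 1.** *Let $\tilde\pi$ be any policy, and let $\hat\pi$ be a stationary policy that agrees with $x^{\tilde\pi}$. Then $x^{\hat\pi}=x^{\tilde\pi}$ and $V(\hat\pi)=V(\tilde\pi)$.*

*Proof.* By Lemma 1, $x^{\tilde\pi}$ satisfies (5)–(6), so it equals $x^{\hat\pi}$ by Theorem 1. The values coincide by (2). $\square$

For a mixed policy, conditioning on the initial draw gives $x^{\tilde\pi}=\sum_j\lambda^jx^{\pi^j}$. In that case the corollary is Theorem 3 of Syed et al. (2008).

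## 5. LPAL Algorithm

Algorithm 1 restates the method of Syed et al. (2008).

---

**Algorithm 1** LPAL

1. **Input:** $\mathcal S,\mathcal A,\theta,\alpha,\gamma$, the basis rewards $R^i$, and $\epsilon$-good estimates $\widehat V^{i,E}$.
2. Let $(B^*,x^*)$ maximize $B$ among the pairs $(B,x)$ that satisfy (5)–(6) and
$$B\le\sum_{s,a}R^i_{sa}x_{sa}-\widehat V^{i,E}\qquad\text{for all } i. \tag{8}$$
3. **Output:** the stationary policy $\pi^A_{sa}=x^*_{sa}/\sum_bx^*_{sb}$, with any action distribution at states where the denominator is zero.

---

The maximum in Step 2 exists. The set defined by (5)–(6) is closed, and it is nonempty by Lemma 1. It is bounded because summing (5) over $s$ gives $\sum_{s,a}x_{sa}=1/(1-\gamma)$. Finally, the largest $B$ allowed by (8) is a continuous function of $x$.

Syed et al. state their guarantee with an error of $O(\epsilon)$, and their proof gives $2\epsilon$. We obtain the same constant.

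**Theorem 2** (Syed et al., 2008, Theorem 5). *Every policy $\pi^A$ that LPAL can output satisfies*

$$V(\pi^A)\ge V(\pi^E)+v^*-2\epsilon.$$

*Proof.* Take any policy $\pi$, and put $v=\min_i[V^i(\pi)-V^i(\pi^E)]$. The pair $(v-\epsilon,\,x^\pi)$ satisfies (5)–(6) by Lemma 1, and it satisfies (8) by (2) and (3). So $B^*\ge v-\epsilon$, and taking the supremum over $\pi$ gives $B^*\ge v^*-\epsilon$.

The vector $x^*$ agrees with $\pi^A$ and satisfies (5)–(6), so $x^*=x^{\pi^A}$ by Theorem 1. By (2), (8) and (3), for each $i$,

$$V^i(\pi^A)=\sum_{s,a}R^i_{sa}x^*_{sa}\ \ge\ \widehat V^{i,E}+B^*\ \ge\ V^i(\pi^E)+v^*-2\epsilon.$$

Averaging over $i$ with the weights $w^*_i$ completes the proof. $\square$

## 6. Comparison with Earlier Proofs

All proofs of Theorem 2 that we know end as in Section 5. They differ in how they show that the extracted policy earns what the linear program promises. Write $P$ for the state transition matrix of a stationary policy $\pi$. We know four earlier routes.

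*Diagonal dominance.* Syed et al. (2008) derive a policy-specific flow identity indexed by state-action pairs. They check that its matrix is strictly diagonally dominant by columns, and cite the theorem that such matrices are nonsingular.

*Power series.* The textbook route (Puterman, 1994) shows that $s_t$ has law $\alpha P^t$ and that $\sum_t\gamma^tP^t$ converges to the inverse of $I-\gamma P$. This gives both directions of Theorem 1 together. Kamoutsi, Banjac & Lygeros (2022, Lemmas 2 and 3) carry out the induction and the telescoping for apprenticeship learning, in a form that tolerates constraint violations.

*Contraction.* One shows that the state totals of $x^\pi$ are fixed by the map $u\mapsto\alpha+\gamma uP$, and that this map contracts total variation distance. See, for example, Fan & Ramadge (2020).

*Value functions.* One defines the value of $\pi$ from each state and derives Bellman's equation for it. Multiplying that equation by $u_s$, summing, and cancelling with (5) identifies the value of $\pi$. This is the usual pairing of primal and dual variables. Nachum, Chow, Dai & Li (2019) use a closely related cancellation for off-policy evaluation.

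*Table 1. What each proof must establish about the MDP.*

| Route | First ingredient | Further ingredients |
|---|---|---|
| Diagonal dominance | Flow identity | A strict inequality for each column of a matrix |
| Power series | The $t$-step law, by induction | Convergence and telescoping of a matrix series |
| Contraction | Flow identity | A norm inequality |
| Value functions | Flow identity | Bellman's equation and a cancellation |
| This paper | Flow identity | None |

The best of these proofs are already short, and the simplification we claim is the removal of the last column. The power series proof is the closest to ours, since the inverse whose existence we infer is the sum of that series. We never need to write the inverse down or take a power of $P$. Rank–nullity, which takes the place of those steps, holds for every square matrix and involves no probability, positivity or discounting.

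One sign of the saving is that our proof of Theorem 1 uses $\gamma<1$ only to make occupancy measures finite. Suppose instead that $\gamma=1$ and episodes may terminate, so that the rows of $\theta$ sum to at most one. The same proof then applies unchanged to any stationary policy whose expected episode length is finite from every state. Strict diagonal dominance and one-step contraction in total variation can both fail in that setting.

## 7. Conclusion

The LPAL guarantee follows from one conservation identity, a dimension count, and the original accounting of estimation error. The key is to apply the conservation identity to every initial distribution, although the learning problem specifies only one.

The dimension count needs a finite state space, which the original theorem also assumes. It gives no bound by itself for vectors that satisfy the flow constraints only approximately. For infinite state spaces, or for error bounds such as those of Kamoutsi et al. (2022) and Peng (2026), series and norm estimates remain the appropriate tools.
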